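\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pc}{P_R^{\mathrm{cont}}}

\title{\textbf{A Half-Space Proof of Robustness for\\ Euclidean Distance-based Flow Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching with a squared loss reproduces its training distribution, outliers included. Heilmann and Ochs removed the square, which turns the optimal velocity into a conditional geometric median. Their main theorem concerns a bounded target contaminated by a sufficiently distant point mass. It states that the generated distribution is eventually closer to the clean target, in Wasserstein distance, than the training distribution is. We give a short, self-contained proof. After a change of variables, Jensen's inequality shows that particles have speed at most $C$ behind a hyperplane which itself recedes at speed $C$. A particle that starts behind the hyperplane therefore stays there, and the Gaussian mass on the other side is smaller than the contamination proportion. The theorem follows under its original assumptions. The argument also gives an explicit sufficient distance for the contaminating point, independent of the dimension and of the clean target in the unit ball.
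\end{abstract}

\section{Introduction}
Flow Matching (FM) \citep{lipman,liu,albergo} generates samples by moving Gaussian noise along a time-dependent vector field. The field is fitted by least squares, and at the population level its flow ends in the distribution of the training data.

This exactness is a drawback when the data are contaminated. In the model of \citet{huber}, a proportion $\epsilon$ of the observations comes from an unwanted distribution, and standard FM returns the same proportion of unwanted samples. \citet{ho} proposed to fit the field with the unsquared Euclidean distance instead, a method they also call $L_{2,1}$ Flow Matching. Their main result, Theorem~4.3 of their paper, shows that this reduces the Wasserstein error whenever $0<\epsilon<1/2$, the clean target is bounded, and the contamination is a sufficiently distant point.

The difficulty in proving this is a feedback loop. The geometric median is bounded as long as the outlier has small posterior weight, but that weight depends on the position of the particle, and hence on all earlier medians. The original proof follows the posterior weight along each trajectory and estimates asymptotically the probability that it ever reaches a threshold. We replace this analysis with one pointwise inequality.

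More specifically, we use Jensen's inequality to bound the posterior odds of the outlier in terms of a single coordinate of the particle. This yields a moving half-space that trajectories cannot leave, and the only probability to compute is a one-dimensional Gaussian tail. The whole proof consists of Lemma~\ref{lem:half} and a short deduction from it. As a by-product, we find that for targets in the unit ball an outlier at distance $40\,\epsilon^{-1}(1-2\epsilon)^{-3/2}$ from the origin is far enough in every dimension.

\subsection{Related Work}
The method, the theorem and the only earlier proof known to us are due to \citet{ho}. We keep their overall plan, in which most trajectories see a bounded median and the others have probability less than $\epsilon$. Our change of variables, the maximization of a quadratic in the new time and the Gaussian tail estimate also occur in their work. For a point-mass clean target (their Theorem~4.2), they solve the dynamics explicitly and find that a half-space of starting points is sent to the clean atom. Our contribution is to show that a moving half-space works for every bounded target, with no need to solve the dynamics.

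Invariant regions have been used to study standard FM. \citet{gao} consider moving convex sets of the form $(1-t)S+tK$ for a source supported in a bounded convex set $S$. \citet{wan} and \citet{cai} prove that neighborhoods of data clusters absorb trajectories, using pointwise bounds on the posterior mean. We apply the same principle to the posterior median. Our region has the form used by \citet{gao}, with $S$ a half-space and $K$ a ball. It is invariant from time zero, so that its Gaussian mass can be read off directly.

The two inequalities behind our lemma are classical. Bounding a geometric median by the triangle inequality is the usual breakdown point argument \citep{lopuhaa}; see also \citet[Lemma~2.1]{minsker}. The version we need is Lemma~A.1 of \citet{ho}, and we include its short derivation. Our use of Jensen's inequality is the evidence lower bound of variational inference \citep{jordan}, with the prior as the trial distribution.

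\section{Technical Background}
We adopt the setting of \citet{ho}. Let $P$ be a probability measure supported in the closed unit ball $\overline B_1(0)\subset\R^n$. Given $0<\epsilon<1/2$, a unit vector $u$ and $R>1$, the contaminated target is
\[
  \Pc=(1-\epsilon)P+\epsilon\,\delta_b,\qquad b=Ru .
\]
The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\E\norm{X-X'}$ over all couplings of $X\sim\mu$ and $X'\sim\nu$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\subsection{The geometric median field}
Let $X_0\sim\mathcal N(0,I_n)$ and $X_1\sim\Pc$ be independent. For $0\le t<1$, the posterior law of $X_1$ given $(1-t)X_0+tX_1=x$ is the probability measure
\[
  \pi_{t,x}(\dd y)\propto\exp\left(-\frac{\norm{x-ty}^2}{2(1-t)^2}\right)\Pc(\dd y).
\]
A geometric median of $\pi_{t,x}$ is a minimizer of $m\mapsto\int\norm{m-y}\,\pi_{t,x}(\dd y)$. Let $m_t(x)$ be any Borel choice of such a minimizer for every $(t,x)\in[0,1)\times\R^n$. It defines the \emph{pointwise $L_{2,1}$-velocity field}
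\begin{equation}\label{eq:field}
  v_t(x)=\frac{m_t(x)-x}{1-t}.
\end{equation}
By a \emph{solution process} we mean a process $(Z_t)_{t\in[0,1)}$ with $Z_0\sim\mathcal N(0,I_n)$ whose paths, almost surely, are locally absolutely continuous and satisfy $\dot Z_t=v_t(Z_t)$ for almost every $t$.

\subsection{Change of variables and mathematical details}
We rescale time and space by
\[
  s=\frac{t}{1-t},\qquad w=\frac{x}{1-t},\qquad M_s(w)=m_t(x),\qquad Y_s=\frac{Z_t}{1-t}.
\]
In these variables, $M_s(w)$ is a geometric median of the probability measure proportional to
\begin{equation}\label{eq:post}
  \ell(y)\,\Pc(\dd y),\qquad \ell(y)=\exp\left(s\ip{w}{y}-\frac{s^2}{2}\norm{y}^2\right).
\end{equation}
By \eqref{eq:field}, the $t$-derivative of $Z_t/(1-t)$ is $m_t(Z_t)/(1-t)^2$. Since $\dd s/\dd t=(1-t)^{-2}$, we get
\begin{equation}\label{eq:ode}
  Y_0=Z_0,\qquad \frac{\dd Y_s}{\dd s}=M_s(Y_s)\quad\text{for almost every }s\ge0 .
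\end{equation}
Thus the velocity of the rescaled particle is the median itself. The map $t\mapsto s$ is a smooth diffeomorphism of $[0,1)$ onto $[0,\infty)$, so it preserves null sets and local absolute continuity. We use neither continuity of the median nor uniqueness of solutions. Complete proofs of the statements below are given in Appendix~\ref{app:proofs}. They do not rely on any of the cited results.

\section{Robustness analysis}
We first bound the field at a fixed point in time and space. We then pass to the generated distribution.

\subsection{A half-space bound for the geometric median field}
Let $\bar y=\int y\,P(\dd y)$ be the clean mean, and let
\[
  \theta=\frac{b-\bar y}{\norm{b-\bar y}}
\]
be the direction from this mean to the outlier. It is well defined because $\norm{\bar y}\le1<R$.

\begin{lemma}\label{lem:half}
Suppose that $a>0$, $C>2$ and $R>2C+1$ satisfy
\begin{equation}\label{eq:cond}
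  \frac{\epsilon}{1-\epsilon}\exp\left(\frac{a^2}{2}\cdot\frac{R+1}{R-1-2C}\right)\le1-\frac2C .
\end{equation}
Then $\norm{M_s(w)}\le R$ for all $s\ge0$ and $w\in\R^n$, and $\norm{M_s(w)}\le C$ whenever $\ip{w}{\theta}\le a+Cs$.
\end{lemma}

The constant $C$ appears twice in the conclusion. It is the speed of the hyperplane $\ip{w}{\theta}=a+Cs$, and by \eqref{eq:ode} it also bounds the speed of every particle behind that hyperplane. Such a particle can never catch up.

\subsection{Wasserstein bounds for bounded targets}
The remaining particles have probability $1-\Phi(a)$ and speed at most $R$. Since we can choose $a$ with $1-\Phi(a)<\epsilon$, we obtain Theorem~4.3 of \citet{ho}, with a threshold that is uniform in $n$, $P$ and $u$.

\begin{theorem}\label{thm:main}
For every $0<\epsilon<1/2$ there is a number $R_0$, depending only on $\epsilon$, with the following property. Let $P$ be supported in $\overline B_1(0)\subset\R^n$, let $\norm{u}=1$ and let $R\ge R_0$. For every pointwise $L_{2,1}$-velocity field of $\Pc$ and every solution process $(Z_t)$ of that field, the laws $\rho_t=\operatorname{Law}(Z_t)$ satisfy
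\[
  \limsup_{t\nearrow1}W_1(\rho_t,P)<W_1(\Pc,P).
\]
\end{theorem}

Tracking the constants gives the following supplement, which is not needed for the theorem. Its second part recovers the asymptotic bound reached in the original proof.

\begin{corollary}\label{cor:explicit}
In Theorem~\ref{thm:main} one can take $R_0=40\,\epsilon^{-1}(1-2\epsilon)^{-3/2}$. Moreover, for any choice of a field and a solution process for each $R$,
\[
  \limsup_{R\to\infty}\frac1R\limsup_{t\nearrow1}W_1(\rho_t,P)
  \le1-\Phi\left(\sqrt{2\log\frac{1-\epsilon}{\epsilon}}\right).
\]
\end{corollary}

\subsection{Discussion and Limitations}
The two proofs part ways at the lower bound for the clean likelihood $\int\ell\,\dd P$. \citet{ho} use the smallest value of $\ell$ on the unit ball, which involves all coordinates of the particle. They stop the trajectory when the posterior weight of the outlier reaches a level $\alpha$, express the stopped position through a weighted average of past medians, and estimate the likelihood ratio uniformly over the ball. The resulting condition on $Z_0$ contains an error term $\norm{Z_0}/R$, of typical size $\sqrt n/R$, which they remove by bounded convergence. This is their Lemma~A.2, and it is followed by a limit in $\alpha$.

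Jensen's inequality gives a lower bound whose logarithm is affine in $w$. The odds can then be estimated on a half-space without reference to any trajectory. The stopped posterior, the averaged median and the limit of probabilities all disappear. The only dynamical fact left is that a particle cannot overtake a hyperplane moving at least as fast.

The scope of the result is otherwise that of the original. It applies to every solution process, but it does not assert that one exists or that $\rho_t$ converges. We have not optimized the threshold in Corollary~\ref{cor:explicit}.

\section{Conclusion}
We derived the robustness theorem of \citet{ho} from an invariant moving half-space. The proof uses Jensen's inequality, the triangle inequality and a Gaussian tail bound, and it shows that a separation independent of the dimension suffices. That the contamination is a single point matters here, because its log-likelihood is then affine in the position. Contamination spread over many directions would call for a different invariant region.

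\subsection*{AI use statement}
This note, including its proofs, was produced by an AI system.

\appendix
\section{Proofs}\label{app:proofs}
Each statement is recalled in brief before its proof.

\begin{lemma*}[\ref{lem:half}]
If $a>0$, $C>2$ and $R>2C+1$ satisfy \eqref{eq:cond}, then $\norm{M_s(w)}\le R$ everywhere, and $\norm{M_s(w)}\le C$ whenever $\ip{w}{\theta}\le a+Cs$.
\end{lemma*}

\begin{proof}
Fix $(s,w)$, let $\pi$ be the normalized posterior \eqref{eq:post}, and put $m=M_s(w)$. The measure $\pi$ is supported in $\overline B_R(0)$. If $m$ lay outside this ball, its projection onto the ball would be strictly closer to every point of the ball, contradicting minimality. Hence $\norm{m}\le R$.

Now let $\ip{w}{\theta}\le a+Cs$. By Jensen's inequality,
\[
  \log\int\ell\,\dd P\ \ge\ \int\log\ell\,\dd P\ \ge\ s\ip{w}{\bar y}-\frac{s^2}{2}.
\]
Since $\ip{w}{b-\bar y}=\norm{b-\bar y}\ip{w}{\theta}\le(R+1)(a+Cs)$, it follows that
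\begin{align*}
  \log\frac{\ell(b)}{\int\ell\,\dd P}
  &\le s\ip{w}{b-\bar y}-\frac{s^2}{2}(R^2-1)\\
  &\le(R+1)\left(as-\frac{s^2}{2}(R-1-2C)\right)
  \le\frac{a^2}{2}\cdot\frac{R+1}{R-1-2C},
\end{align*}
where the last step maximizes over $s$. By \eqref{eq:cond}, the posterior odds of the outlier therefore satisfy
\[
  \Gamma=\frac{\pi(\{b\})}{\pi(\overline B_1(0))}
  =\frac{\epsilon\,\ell(b)}{(1-\epsilon)\int\ell\,\dd P}\le1-\frac2C .
\]
Comparing the minimizer $m$ with the origin gives $\int(\norm{m-y}-\norm{y})\,\pi(\dd y)\le0$. The integrand is at least $\norm{m}-2$ on the unit ball and at least $-\norm{m}$ at $b$. Thus $\norm{m}-2-\Gamma\norm{m}\le0$, and so $\norm{m}\le2/(1-\Gamma)\le C$.
\end{proof}

\begin{theorem*}[\ref{thm:main}]
There is $R_0=R_0(\epsilon)$ such that, for $R\ge R_0$, every solution process of every pointwise $L_{2,1}$-velocity field of $\Pc$ satisfies $\limsup_{t\nearrow1}W_1(\rho_t,P)<W_1(\Pc,P)$.
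\end{theorem*}

\begin{proof}
Let $a,C,R$ be as in Lemma~\ref{lem:half}, and consider a path of \eqref{eq:ode} with $\ip{Z_0}{\theta}<a$. If it reached the hyperplane $\ip{w}{\theta}=a+Cs$ for the first time at $s=\sigma$, its speed would be at most $C$ until then. This would give $\ip{Y_\sigma}{\theta}\le\ip{Z_0}{\theta}+C\sigma<a+C\sigma$, a contradiction. So the path stays behind the hyperplane and has speed at most $C$ throughout.

The other paths have speed at most $R$. Their probability is $p=1-\Phi(a)$, because $\ip{Z_0}{\theta}$ is standard normal. Using $Z_t=(1-t)Y_s$ and $(1-t)s=t$, we obtain
\[
  \E\norm{Z_t}\le(1-t)\,\E\norm{Z_0}+t\,(C+pR).
\]
Every coupling satisfies $\E\norm{X}-\E\norm{X'}\le\E\norm{X-X'}\le\E\norm{X}+\E\norm{X'}$. As $\int\norm{y}\,P(\dd y)\le1$, this yields
\begin{equation}\label{eq:two}
  \limsup_{t\nearrow1}W_1(\rho_t,P)\le1+C+pR,
  \qquad
  W_1(\Pc,P)\ge\epsilon(R-1).
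\end{equation}

It remains to choose the constants. Define $a>0$ by $e^{-a^2/2}=2\epsilon$. Then
\begin{equation}\label{eq:tail}
  p=\int_0^\infty\varphi(a+r)\,\dd r=2\epsilon\int_0^\infty e^{-ar}\varphi(r)\,\dd r<\epsilon .
\end{equation}
Since $\epsilon<1/2$, we can fix $C>2$ with $\frac{1}{2(1-\epsilon)}<1-\frac2C$. The left side of \eqref{eq:cond} tends to $\frac{1}{2(1-\epsilon)}$ as $R\to\infty$. Hence the hypotheses of the lemma and the inequality $1+C+pR<\epsilon(R-1)$ all hold once $R$ exceeds a number depending only on $\epsilon$. Now \eqref{eq:two} proves the theorem.
\end{proof}

\begin{corollary*}[\ref{cor:explicit}]
One can take $R_0=40\,\epsilon^{-1}(1-2\epsilon)^{-3/2}$. Moreover, with $a_*=\sqrt{2\log((1-\epsilon)/\epsilon)}$,
\[
  \limsup_{R\to\infty}\frac1R\limsup_{t\nearrow1}W_1(\rho_t,P)\le1-\Phi(a_*).
\]
\end{corollary*}

\begin{proof}
Put $\kappa=1-2\epsilon\in(0,1)$ and $C=8/\kappa$, keep $a^2=2\log\frac1{2\epsilon}$, and let $R\ge40/(\epsilon\kappa^{3/2})$. The inequalities $1-1/x\le\log x\le x-1$ give $2\kappa\le a^2\le\kappa/\epsilon$. We also have $C+1\le9/\kappa$ and $2C+1\le17/\kappa\le9/(\epsilon\kappa)$, so $R-1-2C\ge31/(\epsilon\kappa)$. The left side of \eqref{eq:cond} therefore equals
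\[
  \frac{1}{1+\kappa}\exp\left(\frac{a^2(C+1)}{R-1-2C}\right)
  \le\frac{e^{\kappa/3}}{1+\kappa}
  \le\frac{1+\kappa/2}{1+\kappa}
  \le1-\frac\kappa4=1-\frac2C .
\]
Next let $G$ be standard normal. The bound $\varphi\le1/\sqrt{2\pi}$ gives $\mathbb P(|G|\ge1/\sqrt2)\ge1-1/\sqrt\pi$. On this event, $1-e^{-a|G|}\ge1-e^{-\sqrt\kappa}\ge(1-e^{-1})\sqrt\kappa$ by concavity. So \eqref{eq:tail} yields
\[
  \epsilon-p=\epsilon\,\E\bigl[1-e^{-a|G|}\bigr]
  \ge\epsilon\left(1-\frac1{\sqrt\pi}\right)\left(1-\frac1e\right)\sqrt\kappa
  \ge\frac{\epsilon\sqrt\kappa}{4}.
\]
Thus $(\epsilon-p)R\ge10/\kappa>1+C+\epsilon$, which is the required inequality $1+C+pR<\epsilon(R-1)$.

For the second claim, take any $0<a<a_*$. Then $\frac{\epsilon}{1-\epsilon}e^{a^2/2}<1$, so \eqref{eq:cond} holds for a suitable fixed $C$ and all large $R$. Divide the first inequality in \eqref{eq:two} by $R$, let $R\to\infty$, and then let $a\nearrow a_*$.
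\end{proof}

\end{document}
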